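# Sparse positive definite estimators of ill-conditioned covariance matrices

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how accurately a sparse covariance matrix can be estimated in polynomial time by a matrix that is itself sparse and positive definite, when the smallest population eigenvalue $1/\kappa$ may tend to zero. The sparsity pattern is unknown, each row has a bounded number of nonzero entries, and the dimension $p$ may exceed the sample size $n$. Existing guarantees give a Kullback–Leibler loss of order $\kappa^2/n$ per variable. We construct an estimator whose loss per variable is $\min(1,\kappa/n)$, up to logarithmic factors. We then prove that no sparse polynomial-time estimator improves on this by a power of $n$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. When $n$ exceeds a multiple of $p$, exhaustive search attains $1/n$ up to a logarithm, so the factor $\kappa$ is then purely computational.

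*Some key words:* Barrier function; Computational lower bound; Condition number; High-dimensional data; Kullback–Leibler loss; Sparsity.

## 1. Introduction

Methods such as quadratic discriminant analysis use a covariance estimate through its inverse and determinant. With these applications in mind, Rothman (2012) sought an estimator that is sparse, positive definite and efficiently computable. His theory assumes that the population eigenvalues stay away from zero. We ask what these three requirements cost without that assumption.

Write $\|M\|$, $\|M\|_F$ and $|M|$ for the spectral norm, Frobenius norm and determinant of $M$. Let $\mathrm{sym}(M)=(M+M^{\mathrm T})/2$, and let $e_j$ be the $j$th coordinate vector. For symmetric $M$, the matrix $M_+$ is obtained by setting its negative eigenvalues to zero. For $U\succ0$, put $|v|_U=(v^{\mathrm T}U^{-1}v)^{1/2}$. Our loss is

$$D(\Sigma_0,\hat\Sigma)=\mathrm{tr}(\hat\Sigma^{-1}\Sigma_0)-\log|\hat\Sigma^{-1}\Sigma_0|-p,$$

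which is twice the Kullback–Leibler divergence from the true normal distribution to the fitted one.

Given the sample correlation matrix $R$, Rothman (2012) proposed

$$\hat\Theta=\underset{\Theta\succ0}{\mathrm{argmin}}\Big\{\|\Theta-R\|_F^2/2-\tau\log|\Theta|+\lambda\sum_{i\ne j}|\theta_{ij}|\Big\}.\tag{1}$$

Xue et al. (2012) noted that, under his eigenvalue assumption, soft thresholding is already positive definite with high probability. They replaced the barrier by an eigenvalue constraint and obtained a Frobenius norm bound without that assumption. Liu et al. (2014) and Choi et al. (2016) developed related estimators, and Cai & Zhou (2012) found minimax rates under Bregman losses when the eigenvalues are bounded.

If $\Sigma_0$ and $\hat\Sigma$ have eigenvalues at least $1/\kappa$, then $D(\Sigma_0,\hat\Sigma)\le\kappa^2\|\hat\Sigma-\Sigma_0\|_F^2$. With boundedly many nonzero entries per row, the Frobenius norm bounds therefore give $D/p=O_P(\kappa^2n^{-1}\log p)$. This is uninformative once $\kappa$ reaches $n^{1/2}$, and § 4 shows that (1) does incur the factor $\kappa^2$.

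We show that the correct factor for sparse polynomial-time estimators is $\kappa$. The closest precedent is in regression, where Zhang et al. (2014) proved that sparse polynomial-time estimators must pay for a small restricted eigenvalue; see also Foster et al. (2015). That obstruction needs a growing number of nonzero coefficients, since otherwise best subset selection runs in polynomial time. Ours occurs with five nonzero entries per row.

## 2. A sparse estimator for ill-conditioned covariance matrices

### 2·1. Methodology

Let $S$ be a sample covariance matrix, and suppose for the moment that a matrix $U$ comparable with $\Sigma_0$ is available. Take two sparse candidates for the $j$th column of $\Sigma_0$, with difference $\delta$, and put $u=U^{-1}\delta$. The values they predict for $u^{\mathrm T}Se_j$ differ by $|\delta|_U^2$, while that statistic has standard deviation of order $n^{-1/2}|\delta|_U$. Each column can thus be located to about $n^{-1/2}$ in the norm $|\cdot|_U$, whatever the value of $\kappa$. Standardizing the error matrix on its other side introduces $\kappa$ only once.

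When $p>n$, no such $U$ is at hand, and the estimated columns need not form a positive definite matrix. We build $U$ recursively, inflating it along differences between candidates that the data have not yet separated. We then solve a log-determinant problem over mixtures of the surviving columns and round its solution at random. The full procedure is Algorithm 1 in § 3·1.

Weighting by an estimated covariance matrix goes back to Anderson (1973), and the log-determinant step is a penalized form of the dual likelihood of Kauermann (1996). Zwiernik et al. (2017) study the likelihood when the pattern is known and $n>p$. Recursive preconditioning has been used for other purposes by Kamath et al. (2019) and Jambulapati et al. (2023).

### 2·2. Asymptotic analysis

Throughout, $k$ is fixed, $n,p,\kappa\ge2$, and $\ell=\log(np\kappa)$. The letters $c$ and $C$ denote positive constants that depend at most on $k$ and may change from line to line. The Appendix contains all proofs.

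*Assumption* 1. The observations are $n$ independent copies of $X\sim N_p(0,\Sigma_0)$.

*Assumption* 2. Each row of $\Sigma_0$ has at most $k$ nonzero entries, its diagonal entries are at most one, and $\Sigma_0\succeq I/\kappa$.

Estimators may use $k$ and $\kappa$, and may be randomized.

**Theorem 1.** *Algorithm 1 runs in time $(np)^{O(k)}$ and always returns a positive definite matrix $\hat\Sigma$ with at most $18k^2p$ nonzero entries. Under Assumptions 1 and 2, with probability at least $0{\cdot}9$,*

$$D(\Sigma_0,\hat\Sigma)\le C\,p\min(1,\kappa/n)\,\ell^6 .$$

The matching lower bound rests on the standard worst-case assumption $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, which says that Boolean satisfiability has no circuits of polynomial size. As usual, a polynomial-time estimator reads the data to polynomially many bits.

**Theorem 2.** *Suppose that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Fix integers $k\ge5$ and $K\ge1$, and numbers $a,\varepsilon\in(0,1)$. Let $p=p_n$ and $\kappa=\kappa_n$ be integers with $n^a\le p\le n^{1/a}$ and $8\le\kappa\le n^{1/a}$. Let $\hat\Sigma$ be any polynomial-time estimator that is positive definite and has at most $Kp$ nonzero entries. Then, for infinitely many $n$, there is a distribution satisfying Assumptions 1 and 2 under which*

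$$\mathrm{pr}\{D(\Sigma_0,\hat\Sigma)\ge p\min(1,\kappa/n)\,n^{-\varepsilon}\}\ge1/2 .$$

*If satisfiability has no circuits of quasi-polynomial size, the same holds with $K=\lceil\exp\{(\log p)^{1-\varepsilon}\}\rceil$.*

The last theorem shows that the restriction on running time is responsible for the factor $\kappa$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $n\ge Cp$. There is a positive definite estimator with at most $k$ nonzero entries per row such that $D(\Sigma_0,\hat\Sigma)\le Cp\ell/n$ with probability at least $0{\cdot}9$. The same is true for every $p$ if $\Sigma_0$ is block diagonal, with known blocks of size at most $\nu$, and $n\ge C(\nu+\log p)$.*

The matrices used to prove Theorem 2 can be taken to have this block form. Apart from factors $n^{o(1)}$, the worst-case losses per variable are as follows.

| Sparse positive definite estimator | $D/p$ |
|---|---|
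| Penalized least squares with an eigenvalue floor, upper bound | $\min(1,\kappa^2/n)$ |
| Best in polynomial time | $\min(1,\kappa/n)$ |
| Exhaustive search, $n\ge Cp$ | $1/n$ |

For example, if $\kappa=n=p^3$, the sample covariance matrix has total loss tending to zero. Yet no efficient estimator with $O(p)$ nonzero entries improves by a power of $p$ on the identity matrix, whose loss is at most $p\log\kappa$. Theorem 2 concerns sparse estimators only, and we do not determine the best polynomial-time rate when dense output is allowed.

## 3. Computation

### 3·1. Algorithm

Let $\mathcal A$ be the set of vectors in $[-1,1]^p$ with at most $k$ nonzero entries, each a multiple of $1/\lceil2k\kappa np\rceil$. It has at most $e^{C\ell}$ elements. The algorithm maintains a matrix $U$ and a set $\mathcal K_j\subseteq\mathcal A$ of candidates for each column. At any time, let

$$\mathcal D=\bigcup_j\{x-x':x,x'\in\mathcal K_j\},$$

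and let $\mathcal N$ be the convex cone generated by the matrices $vv^{\mathrm T}$ with $v\in\mathcal D\cup\{e_1,\ldots,e_p\}$.

We use the sparsification theorem of Batson et al. (2012). If a $p\times p$ matrix $N$ is given as a sum of nonnegative definite matrices of rank one, then a nonnegative combination $N'$ of at most $4p$ of them with $N\preceq N'\preceq9N$ can be computed in polynomial time.

*Algorithm* 1. Set $U=kI$ and $\mathcal K_1=\cdots=\mathcal K_p=\mathcal A$. In each round $t=0,\ldots,T$, carry out Step 1 a total of $J$ times, followed by Step 2 if $t<T$. Finish with Steps 3 and 4.

*Step* 1. Let $\mathcal F=\{\delta\in\mathcal D:|\delta|_U>\rho\}$, and do nothing if this set is empty. Otherwise let $Z=\sum_{\delta\in\mathcal F}|\delta|_U^2$ and replace $U$ by

$$U'=U+(r/Z)\sum_{\delta\in\mathcal F}\delta\delta^{\mathrm T}.$$

Let $S$ be the average of $XX^{\mathrm T}$ over $b$ unused observations. For every $j$, delete each $x\in\mathcal K_j$ such that

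$$|u^{\mathrm T}(x-Se_j)|>\lambda(u^{\mathrm T}Su)^{1/2}\quad\text{for some }u=U'^{-1}\delta,\ \delta\in\mathcal F .$$

*Step* 2. Choose any $x_j\in\mathcal K_j$ and put $Q=\sum_j\mathrm{sym}(x_je_j^{\mathrm T})$. Replace $U$ by $(U+\tilde\Sigma)/2$, where

$$\tilde\Sigma=I/(2\kappa)+U^{1/2}\big[U^{-1/2}\{Q-I/(2\kappa)\}U^{-1/2}\big]_+U^{1/2}.$$

*Step* 3. For probability distributions $\pi_j$ on $\mathcal K_j$ with means $\bar x_j$, put $\bar Q=\sum_j\mathrm{sym}(\bar x_je_j^{\mathrm T})$. Minimize

$$\mathrm{tr}\{U^{-1}(\bar Q+2N)\}-\log|\bar Q+N|\tag{2}$$

over $\pi_1,\ldots,\pi_p$ and $N\in\mathcal N$, subject to $\bar Q+N\succ0$.

*Step* 4. At the minimizer, let $V_j\in\mathcal N$ be the covariance matrix of $\pi_j$, and put $N_1=\alpha(\kappa\sum_jV_j+\rho^2I)$. Sparsify $N+N_1$ to obtain $N_2$. Draw $x_j\sim\pi_j$ independently and return

$$\hat\Sigma=N_2+\sum_j\mathrm{sym}(x_je_j^{\m T}).$$

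The algorithm returns $I$ if a step cannot be completed or the result is not positive definite. The output has at most $4p(2k)^2+2kp\le18k^2p$ nonzero entries.

Problem (2) is convex and has $e^{C\ell}$ variables. On the event used in the proof, $U$ and the minimizing $\bar Q+N$ have eigenvalues between $\exp(-C\ell^3)$ and $\exp(C\ell^3)$. The ellipsoid method therefore solves (2) to exponentially small error in polynomial time. Such errors affect only constants, and we omit them. The algorithm is meant to establish the rate, and is not proposed as a practical substitute for (1).

### 3·2. Tuning parameter selection

With sufficiently large constants, chosen in the order displayed, take

$$T=J=\lceil C\ell\rceil,\quad b=\Big\lfloor\frac n{(T+1)J}\Big\rfloor,\quad\lambda=C(\ell/b)^{1/2},\quad\rho=52\lambda,\quad r=2p\kappa\rho^2,\quad\alpha=C\ell .$$

Steps 1–4 are run only if

$$\kappa\ell^5\le cn\tag{3}$$

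for a sufficiently small $c$; otherwise the output is $I$. Under (3), we have $b\ge C\ell$, $\ \kappa\rho^2\le c\ell^{-2}$ and $r\le Cp\kappa\ell^3/n$.

## 4. An analytic example

Let $\Theta_0$ consist of $2\times2$ blocks with correlation $1-1/\kappa$. Suppose that $\log p=o(n)$, and in (1) let $\lambda$ be a sufficiently large multiple of $(n^{-1}\log p)^{1/2}$. With probability tending to one, $|r_{ij}|\le\lambda$ between blocks and $\kappa(1-r_{ij})\ge1-\lambda$ for the pair within each block.

On this event $\hat\Theta$ is block diagonal, and by symmetry each block has eigenvector $(1,-1)^{\mathrm T}$. Let $\hat\varphi$ be the corresponding eigenvalue. The subgradient equations give $\hat\varphi=1-r_{ij}+\lambda+\tau/\hat\varphi$ if $\hat\theta_{ij}>0$, and $\hat\varphi\ge1$ otherwise. Hence $\kappa\hat\varphi\ge1+(\kappa-1)\lambda$, whereas the population eigenvalue is $1/\kappa$. For every $\tau>0$, it follows that

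$$D(\Theta_0,\hat\Theta)\ge c\,p\min(1,\kappa^2n^{-1}\log p).$$

If $\kappa=n^{1/2}$ and $p$ is polynomial in $n$, this loss per variable stays away from zero. That of Algorithm 1 is at most $n^{-1/2+o(1)}$.

## Appendix

### Proofs of Theorems 1 and 3

Put $\psi(\mu)=\mu-1-\log\mu$, so that $D(A,B)$ is the sum of $\psi$ over the eigenvalues of $B^{-1}A$. Monotonicity of the inverse and concavity of the log-determinant give

$$D(A,B+N)\le D(A,B)+\mathrm{tr}(B^{-1}N)\qquad(N\succeq0).\tag{A1}$$

Round the entries of $\Sigma_0$ towards zero to obtain a symmetric matrix $\Sigma^\circ$ with columns in $\mathcal A$. With $\gamma=1/(2np)$, we have $(1-\gamma)\Sigma_0\preceq\Sigma^\circ\preceq(1+\gamma)\Sigma_0$ and $I/(2\kappa)\preceq\Sigma^\circ\preceq kI$. Since $\mu\le2\psi(\mu)+2$, every $B\succ0$ satisfies

$$D(\Sigma_0,B)\le D(\Sigma^\circ,B)+2\gamma\,\mathrm{tr}(B^{-1}\Sigma^\circ)+p\gamma\le2D(\Sigma^\circ,B)+3/n.\tag{A2}$$

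Let $S$ be based on $b$ observations, let $A$ be a fixed symmetric matrix, and put $\tilde A=\Sigma_0^{1/2}A\Sigma_0^{1/2}$. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives, with probability at least $1-2e^{-z}$,

$$|\mathrm{tr}\{A(S-\Sigma_0)\}|\le C\{\|\tilde A\|_F(z/b)^{1/2}+\|\tilde A\|z/b\}.\tag{A3}$$

Assume (3). In each execution of Step 1, the vectors $u$ are independent of $S$. Apply (A3) conditionally to $uu^{\mathrm T}$ and $\mathrm{sym}(ue_j^{\mathrm T})$, and take a union bound over at most $e^{C\ell}$ cases. With probability at least $0{\cdot}95$, in every execution and for all $u$ and $j$,

$$|u^{\mathrm T}(S-\Sigma^\circ)e_j|\le\lambda(u^{\mathrm T}Su)^{1/2},\qquad u^{\mathrm T}Su\le2u^{\mathrm T}\Sigma^\circ u.\tag{A4}$$

Lemmas A1 and A2 are stated on this event. In particular, $\Sigma^\circ e_j$ is never deleted from $\mathcal K_j$. By construction, $U\succeq I/(2\kappa)$ at all times. Write $M=U^{-1/2}\Sigma^\circ U^{-1/2}$.

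**Lemma A1.** *At all times,*

$$\mathrm{tr}\{(M-4I)_+\}\le r.\tag{A5}$$

*After the $J$ executions of Step 1 in any round, $|\delta|_U\le\rho$ for all $\delta\in\mathcal D$. In Step 2, the matrix $\Delta=U^{-1/2}(\tilde\Sigma-\Sigma^\circ)U^{-1/2}$ satisfies $\|\Delta\|_F^2\le r$.*

*Proof.* Initially $M\preceq I$. Step 1 increases $U$, so it decreases the eigenvalues of $M$ and preserves (A5).

Consider an execution of Step 1 under (A5), and write $U'=U^{1/2}(I+A)U^{1/2}$. Then $A\succeq0$ and $\mathrm{tr}(A)=r$. The matrix $A(I+A)^{-2}$ is bounded above by both $A$ and $I/4$, and $M\preceq4I+(M-4I)_+$. Hence the vectors $u=U'^{-1}\delta$ satisfy

$$\sum_{\delta\in\mathcal F}u^{\mathrm T}\Sigma^\circ u=\frac Zr\,\mathrm{tr}\{MA(I+A)^{-2}\}\le\frac Zr(4r+r/4)\le5Z .$$

The differences with $u^{\mathrm T}\Sigma^\circ u>20|\delta|_U^2$ therefore contribute at most $Z/4$ to $Z$.

Any other $\delta\in\mathcal F$ that remains in $\mathcal D$ is the difference of two surviving candidates for the same column. The deletion rule, (A4) and $|\delta|_U>52\lambda$ give

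$$|\delta|_{U'}^2=u^{\mathrm T}\delta\le2\lambda(u^{\mathrm T}Su)^{1/2}\le13\lambda|\delta|_U\le|\delta|_U^2/4 .$$

No new difference enters $\mathcal F$ and no norm increases, so the next value of $Z$ is at most $Z/2$. At the start of a round $Z\le e^{C\ell}$, while $Z>\rho^2\ge1/n$ whenever $\mathcal F$ is nonempty. Thus $\mathcal F$ is empty after $J$ executions.

In Step 2, $\tilde\Sigma$ is the projection of $Q$ onto $\{\Sigma:\Sigma\succeq I/(2\kappa)\}$ in the norm $\|U^{-1/2}(\cdot)U^{-1/2}\|_F$. This convex set contains $\Sigma^\circ$, so

$$\|\Delta\|_F^2\le\|U^{-1}\|\sum_j|x_j-\Sigma^\circ e_j|_U^2\le2\kappa p\rho^2=r .$$

Put $\tilde M=M+\Delta\succeq0$. After Step 2, the new $M$ has the same eigenvalues as

$$2(I+\tilde M)^{-1/2}M(I+\tilde M)^{-1/2}\preceq2I+2\Delta',\qquad\Delta'=-(I+\tilde M)^{-1/2}\Delta(I+\tilde M)^{-1/2}.$$

Since $\|\Delta'\|_F^2\le r$ and $2(z-1)_+\le z^2$, inequality (A5) holds again. Induction over rounds completes the proof. □

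**Lemma A2.** *After the last round, $D(\Sigma^\circ,U)\le C\ell^2r$.*

*Proof.* Define $\Phi(U,\theta)=D\{\Sigma^\circ,(1-\theta)\Sigma^\circ+\theta U\}$. By (A1), an execution of Step 1 increases $\Phi(U,\theta)$ by at most $\mathrm{tr}\{U^{-1}(U'-U)\}=r$. We claim that Step 2 satisfies

$$\Phi\{(U+\tilde\Sigma)/2,\theta\}\le\Phi(U,3\theta/4)+3r\qquad(0<\theta\le1/2).\tag{A6}$$

Let $s=\theta/2$ and $\Lambda_s=(1-s)M+sI$. The left side of (A6) equals $D(M,\Lambda_s+s\Delta)$, and $\Phi(U,3\theta/4)=D(M,\Lambda_{3s/2})$. Put

$$W=\Lambda_s^{-1/2}M\Lambda_s^{-1/2},\qquad F=s\Lambda_s^{-1/2}\Delta\Lambda_s^{-1/2}.$$

Then $W\preceq4I/3$ and $\|F\|_F^2\le r$. Also $I+F\succeq2I/3$, because $M+\Delta\succeq0$ and $s\le1/4$. Therefore

$$\begin{aligned}D(M,\Lambda_s+s\Delta)-D(M,\Lambda_s)&=\mathrm{tr}[W\{(I+F)^{-1}-I\}]+\log|I+F|\\&\le\mathrm{tr}\{(I-W)F\}+\mathrm{tr}\{WF^2(I+F)^{-1}\}\\&\le\|I-W\|_F^2/4+3r .\end{aligned}$$

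If $M$ has eigenvalues $\mu_i$, then $I-W$ has eigenvalues $z_i(s)=s(1-\mu_i)/\{(1-s)\mu_i+s\}$. Each $|z_i(s)|$ is nondecreasing in $s$, and the derivative of $D(M,\Lambda_s)$ is $s^{-1}\sum_iz_i(s)^2$. Hence

$$D(M,\Lambda_{3s/2})-D(M,\Lambda_s)\ge\log(3/2)\,\|I-W\|_F^2,$$

which proves (A6).

In round $t$, use $\theta_t=(3/4)^{T-t}/2$. By (A1), $\Phi(kI,\theta_0)\le2k\kappa p\theta_0\le r$. Summing the increments gives, at the end,

$$\sum_i\psi\{2\mu_i/(1+\mu_i)\}=\Phi(U,1/2)\le C\ell^2r .$$

Finally, $\psi(\mu)\le C\psi\{2\mu/(1+\mu)\}+(\mu-4)_+$ for all $\mu>0$. Indeed, the ratio of the two values of $\psi$ is bounded on $(0,4]$, and $\psi\{2\mu/(1+\mu)\}\ge\psi(8/5)$ for $\mu>4$. The result follows from (A5). □

*Proof of Theorem* 1. If (3) fails, the bound follows from $D(\Sigma_0,I)\le p\log\kappa$. Otherwise $\kappa\le n$, which gives the stated running time, and we work on the event (A4).

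Let $B=\bar Q+N$ be the solution of (2), which exists because $(\Sigma^\circ,0)$ is feasible and the sublevel sets are compact. First-order optimality in the direction of $(\Sigma^\circ,0)$ gives

$$\mathrm{tr}(U^{-1}N)\le\mathrm{tr}\{(U^{-1}-B^{-1})(\Sigma^\circ-B)\}=D(\Sigma^\circ,U)-D(\Sigma^\circ,B)-D(B,U).$$

Optimality in the direction of a generator $vv^{\mathrm T}$ of $\mathcal N$ gives $|v|_B^2\le2|v|_U^2$. With Lemmas A1 and A2, these facts yield

$$D(\Sigma^\circ,B)+\mathrm{tr}(B^{-1}N)\le C\ell^2r,\qquad|e_j|_B^2\le4\kappa,\qquad|x-\bar x_j|_B^2\le2\rho^2\quad(x\in\mathcal K_j).$$

In particular, $\mathrm{tr}(B^{-1}N_1)\le3\alpha r$. The matrix $B'=\bar Q+N_2$ satisfies $N_1\preceq B'-B\preceq9(N+N_1)$, so (A1) gives $D(\Sigma^\circ,B')\le C\ell^2r$.

Condition on the data, and write $\hat\Sigma=B'^{1/2}(I+Y)B'^{1/2}$, where

$$Y=\sum_jY_j,\qquad Y_j=\mathrm{sym}(v_jw_j^{\mathrm T}),\qquad v_j=B'^{-1/2}(x_j-\bar x_j),\qquad w_j=B'^{-1/2}e_j .$$

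The $Y_j$ are independent with mean zero, and $\|Y_j\|_F^2\le8\kappa\rho^2$. Since $2Y_j^2\preceq\|w_j\|^2v_jv_j^{\mathrm T}+\|v_j\|^2w_jw_j^{\mathrm T}$,

$$\sum_jE(Y_j^2)\preceq(2/\alpha)B'^{-1/2}N_1B'^{-1/2}\preceq(2/\alpha)I .$$

For independent, centred, symmetric summands with $\|Y_j\|\le y$ and $\|\sum_jE(Y_j^2)\|\le\sigma^2$, the matrix Bernstein inequality (Tropp, 2012) states that

$$\mathrm{pr}(\|Y\|\ge z)\le2p\exp\{-z^2/(2\sigma^2+2yz/3)\}.$$

Here $y\le c/\ell$ and $\sigma^2\le c/\ell$, so $\|Y\|\le1/2$ with probability at least $0{\cdot}98$. Moreover $E(\|Y\|_F^2)\le4r$, so $\|Y\|_F^2\le200r$ with probability at least $0{\cdot}98$.

On these events $\hat\Sigma\succ0$. Put $M'=B'^{-1/2}\Sigma^\circ B'^{-1/2}$ and $Y'=(I+Y)^{-1}-I$. Then

$$D(\Sigma^\circ,\hat\Sigma)=D(\Sigma^\circ,B')+D(I,I+Y)+\mathrm{tr}\{(M'-I)Y'\}.$$

The second term is at most $C\|Y\|_F^2$. For the third, note that $\|Y'\|\le1$ and $\|Y'\|_F\le2\|Y\|_F$, and apply the inequality $|\mu-1||z|\le C\psi(\mu)+z^2$, valid for $|z|\le1$, in an eigenbasis of $M'$. It follows that $D(\Sigma^\circ,\hat\Sigma)\le C\ell^2r\le Cp\kappa\ell^5/n$, and (A2) completes the proof. □

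*Proof of Theorem* 3. The first assertion is the case of a single block. Let $S_1$ and $S_2$ be the block diagonal parts of the covariance matrices of two half-samples. Minimize $\|S_1^{-1/2}(\Sigma-S_2)S_1^{-1/2}\|_F$ over symmetric block diagonal $\Sigma$ with columns in $\mathcal A$ and $S_1/2\preceq\Sigma\preceq2S_1$. Return $I$ if there is no such matrix.

The singular values of an $m\times\nu$ standard normal matrix lie within $\nu^{1/2}+z$ of $m^{1/2}$ with probability at least $1-2e^{-z^2/2}$ (Davidson & Szarek, 2001). A union bound over blocks shows that $\Sigma^\circ$ is feasible with probability at least $0{\cdot}95$.

In that case $\Delta=S_1^{-1/2}(\hat\Sigma-\Sigma^\circ)S_1^{-1/2}$ has $\|\Delta\|\le2$. Apply (A3), conditionally on $S_1$, to all of the at most $e^{Cp\ell}$ feasible matrices. With probability at least $0{\cdot}95$,

$$\|\Delta\|_F^2\le2\,\mathrm{tr}\{\Delta S_1^{-1/2}(S_2-\Sigma^\circ)S_1^{-1/2}\}\le C\{\|\Delta\|_F(p\ell/n)^{1/2}+p\ell/n+p\gamma\}.$$

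Thus $D(\Sigma^\circ,\hat\Sigma)\le4\|\Delta\|_F^2\le Cp\ell/n$, and (A2) applies. □

### Proof of Theorem 2

We start from a linear system whose sparse solutions are hard to find, in the manner of Arora et al. (1997). We also need its solutions to use every coordinate equally often. This is arranged by permuting colours, as in the zero-knowledge protocol of Goldreich et al. (1991).

**Lemma A3.** *For each integer $t\ge1$, a Boolean formula of length $s$ can be converted in time $s^{O(t)}$ into $A\in\{0,\pm1\}^{m\times d}$ and $y\in\{0,1\}^m$, with $d=6^tq$ for an integer $q$, so that the following hold.*

(i) *If the formula is satisfiable, then $\{1,\ldots,d\}$ splits into $6^t$ classes of size $q$, the indicator of each of which solves $Az=y$.*

(ii) *Otherwise, every real $z$ with $\|Az-y\|_\infty\le3^{-t-1}$ has at least $2^{ct}q$ nonzero entries.*

*Proof.* By Petrank (1994), the formula can be converted in polynomial time into a graph that is three-colourable in case (i), while in case (ii) every three-colouring leaves a fixed positive fraction of the edges monochromatic.

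Consider a game in which one player receives a uniform edge and gives its endpoints different colours. A second player receives a uniform endpoint of that edge and colours it. They win if they agree. In case (ii), the winning probability is bounded away from one. By the parallel repetition theorem (Raz, 1998), the probability of winning $t$ simultaneous independent copies is then at most $2^{-ct}$, under any strategies.

Let $q$ be the number of $t$-tuples $e$ of edges. Introduce an unknown $z_{e,\chi}$ for each $e$ and each of the $6^t$ answers $\chi$ of the first player. Impose $\sum_\chi z_{e,\chi}=1$ for every $e$. Whenever distinct $e$ and $e'$ share a tuple $v$ of endpoints, impose, for every tuple $\zeta$ of colours,

$$\sum_{\chi:\chi(v)=\zeta}z_{e,\chi}-\sum_{\chi:\chi(v)=\zeta}z_{e',\chi}=0 .$$

In case (i), take a proper colouring and permute its colours separately in the $t$ coordinates. The resulting $6^t$ solutions partition the unknowns.

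In case (ii), for each $v$ choose an incident $e$. The first equation gives a tuple $\zeta_v$ whose partial sum for $e$ is at least $(1-3^{-t-1})3^{-t}>3^{-t-1}$. The corresponding sum is then nonzero for every $e'$ incident to $v$. Let the second player answer $\zeta_v$, and let the first answer uniformly from the support of $z_{e,\cdot}$, which has size $s_e\ge1$. They win with probability at least $q^{-1}\sum_es_e^{-1}\ge q/\sum_es_e$. Hence $\sum_es_e\ge2^{ct}q$. □

We next encode this system in a covariance matrix. Put $L=64K$ and choose $t$ with $2^{ct}>L$. Let $\nu=s^{O(t)}$ be an integer that is at least $s$ and at least $4(Lq+1)md$ for all formulas of length $s$. For a given formula, let $h$ be the largest multiple of $m$ with $4hd\le\nu$. Then $4hd\ge\nu/2$ and $h/m>Lq$. Stack $h/m$ copies of $A$ and $y$ to obtain $\bar A$ and $\bar y$.

The first group of coordinates consists of $v_{ij}$ $(i\le h)$ and $u_{ij}$ $(i\le2h)$, for $j\le d$. Let $G_1$ be the matrix of the quadratic form

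$$\sum_{i\le h}\sum_{j<d}(v_{i,j+1}-v_{ij})^2+\sum_{i\le2h}\sum_{j\le d}(u_{ij}-u_{i-1,j}-\bar A_{ij}v_{ij})^2,\tag{A7}$$

where $u_{0j}=0$ and the term $\bar A_{ij}v_{ij}$ is absent for $i>h$. Its null space consists of the vectors $f(w)$, $w\in\mathbb R^h$, with

$$v_{ij}=w_i,\qquad u_{ij}=\sum_{i'\le\min(i,h)}\bar A_{i'j}w_{i'} .$$

The second group has $hd$ coordinates, arranged in $hd/q$ disjoint paths of $q$ vertices. Let $G_2$ be their graph Laplacian. Its null space is spanned by the indicators $1_\pi$ of the paths $\pi$. Let $P_1$ and $P_2$ be the orthogonal projections onto the two null spaces.

The nonzero eigenvalues of $G_1$ and $G_2$ are at least $\nu^{-2}$. To see this for $G_1$, take any vector $x$ and put $w_i=v_{i1}$. Each coordinate of $x-f(w)$ is a signed sum of at most $\nu$ distinct linear forms from (A7). Hence $\|x-f(w)\|^2\le\nu^2x^{\mathrm T}G_1x$. The argument for $G_2$ is the same.

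Let $\omega=8/\kappa$, and take a rational $\beta>0$ with $\beta^2$ within a factor of two of $c\nu^{-3}\min(1,\kappa/n)$, for a small $c$. Define

$$\Gamma(H)=\frac14\begin{pmatrix}G_1+\omega I&\beta\omega H\\\beta\omega H^{\mathrm T}&G_2+\omega I\end{pmatrix}.$$

For a satisfiable formula, index the paths by a value $i\in\{h+1,\ldots,2h\}$ and a class from Lemma A3(i). Match the vertices of each path to the coordinates $u_{ij}$ with $j$ in its class, and let $H$ be the zero-one matrix of this matching. The classes form a partition, so $H$ has at most one nonzero entry in each row and column. By inspection of (A7), $\Gamma(H)$ has at most five nonzero entries per row and diagonal entries at most one. Also $\Gamma(H)\succeq\omega I/8=I/\kappa$, so Assumption 2 holds.

For every $w$ and every path,

$$f(w)^{\mathrm T}H1_\pi=w^{\mathrm T}\bar y.\tag{A8}$$

Hence $H_*=P_1HP_2$ can be computed from the formula without knowing a satisfying assignment. For an arbitrary formula, define $H_*$ as the unique solution of (A8) with $H_*=P_1H_*P_2$.

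Say that a matrix $\hat\Gamma$, with upper right block $\hat\Gamma_{12}$, *certifies* the formula if, for some path $\pi$, the vector $x=4(\beta\omega)^{-1}\hat\Gamma_{12}1_\pi$ has at most $Lq$ nonzero entries and

$$|f(e_i)^{\mathrm T}x-\bar y_i|\le1/\nu\qquad(i=1,\ldots,h).$$

This property can be checked in time polynomial in $\nu$ and the length of $\hat\Gamma$.

**Lemma A4.** *Let $\xi=c\beta^2\nu^{-4}$, with $c$ sufficiently small.*

(i) *No matrix certifies an unsatisfiable formula.*

(ii) *A satisfiable formula is certified by every $\hat\Gamma\succ0$ that has at most $8K\nu$ nonzero entries and satisfies $D\{\Gamma(H),\hat\Gamma\}\le\xi$.*

(iii) *For a satisfiable formula, samples of size $n$ from $N\{0,\Gamma(H)\}$ and $N\{0,\Gamma(H_*)\}$ are within $1/10$ in total variation.*

*Proof.* For (i), suppose that a certifying vector $x$ exists. There are more than $Lq$ copies of $A$, so for one of them $x$ vanishes at all $u_{ij}$ and $v_{ij}$ with $i$ among its rows. Let $z_j$ be the sum of the entries of $x$ at the coordinates $u_{ij}$ with $i$ beyond that copy. Then $z$ has at most $Lq$ nonzero entries, and $f(e_i)^{\mathrm T}x=(\bar Az)_i$ for every row $i$ of the copy. Thus $\|Az-y\|_\infty\le1/\nu\le3^{-t-1}$, contradicting Lemma A3(ii).

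For (ii), there are at least $\nu/(8q)$ paths, so the columns of $\hat\Gamma_{12}$ belonging to one of them contain at most $64Kq=Lq$ nonzero entries. The bound on $D$ gives

$$\|\Gamma(H)^{-1/2}\hat\Gamma\,\Gamma(H)^{-1/2}-I\|\le C\xi^{1/2}.$$

The vectors $f(e_i)$ and $1_\pi$ have entries in $\{0,\pm1\}$ and lie in the respective null spaces. The quadratic form of $\Gamma(H)$ is therefore at most $\omega\nu/4$ at each of them. By (A8), $|f(e_i)^{\mathrm T}x-\bar y_i|\le C\xi^{1/2}\nu/\beta\le1/\nu$.

For (iii), put $F_i=\omega^{1/2}(G_i+\omega I)^{-1/2}$. Then $\|F_i\|\le1$ and $\|F_i-P_i\|\le\nu\omega^{1/2}$. Since $P_1(H-H_*)P_2=0$ and $\|H-H_*\|_F\le\|H\|_F\le\nu^{1/2}$,

$$\|F_1(H-H_*)F_2\|_F\le2\nu^{3/2}\omega^{1/2}.$$

After standardization by $\Gamma(0)$, the two covariance matrices have identity diagonal blocks and off-diagonal blocks $\beta F_1HF_2$ and $\beta F_1H_*F_2$. Their eigenvalues lie in $[1/2,3/2]$. Hence $nD\{\Gamma(H),\Gamma(H_*)\}\le Cn\beta^2\nu^3\omega$, which is as small as we please by the choice of $\beta$. Pinsker's inequality completes the proof. □

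*Proof of Theorem* 2. Suppose that the conclusion fails. Then, for all large $n$ and all $\Sigma_0$ satisfying Assumption 2, with probability greater than $1/2$,

$$D(\Sigma_0,\hat\Sigma)<p\min(1,\kappa/n)\,n^{-\varepsilon}.\tag{A9}$$

Take $n$ to be a sufficiently large fixed power of $\nu$. Since $\xi\ge c\nu^{-7}\min(1,\kappa/n)$, for large $s$ we have $p\ge\nu$, and the right side of (A9) is less than $p\xi/(72\nu^3)$.

Let $g=\lfloor p/\nu\rfloor\ge p/(2\nu)$. Fix a matching $H$ for each satisfiable formula of length $s$. Given any $g$ such formulas, form a block diagonal $\Sigma_0$ from their matrices $\Gamma(H)$. Pad each block to size $\nu$, and the whole matrix to size $p$, with identity matrices.

We claim that, on the event (A9), at least half of the $g$ corresponding submatrices of $\hat\Sigma$ certify their formulas. Since $\hat\Sigma$ has at most $2K\nu g$ nonzero entries, at most $g/4$ of these submatrices have more than $8K\nu$.

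Suppose that more than $g/4$ of them have loss exceeding $\xi$. Join two of these when $\hat\Sigma$ has a nonzero entry between them. This graph has average degree at most $8K\nu$, so by Turán's theorem it has an independent set of size at least $g/(36K\nu)$. Both $\Sigma_0$ and $\hat\Sigma$ are block diagonal on the coordinates of that set. Marginalization cannot increase Kullback–Leibler divergence, and $K\le\nu$, so

$$D(\Sigma_0,\hat\Sigma)\ge g\xi/(36K\nu)\ge p\xi/(72\nu^3).$$

This contradicts (A9), and the claim follows from Lemma A4(ii). Thus, for every choice of formulas, a uniformly chosen submatrix certifies its formula with probability at least $1/4$.

It remains to decide a single formula $\phi$. We use a minimax argument of the kind familiar from Impagliazzo (1995). A *strategy* consists of one of the $g$ positions, together with satisfiable formulas and their matchings for all other positions. Given a strategy, simulate the data for the chosen position from the matrix $\Gamma(H_*)$ of $\phi$, and the remaining data from the known blocks. Run the estimator, and accept if its submatrix in the chosen position certifies $\phi$. Reject at once if $\Gamma(H_*)$ is not positive definite. The rounded normal data can be simulated in polynomial time with exponentially small error in total variation.

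By Lemma A4(i), an unsatisfiable formula is never accepted. Now take any distribution on the satisfiable formulas of length $s$. Draw $\phi$ and the other $g-1$ formulas independently from it, and choose the position uniformly. By the claim and Lemma A4(iii), the acceptance probability is at least $1/4-1/10-o(1)\ge1/8$.

There are finitely many strategies and formulas. The minimax theorem therefore gives one distribution on strategies under which every satisfiable $\phi$ is accepted with probability at least $1/8$. Draw $8s$ independent strategies from it, together with all the random bits they use. A given satisfiable formula is rejected by all of them with probability at most $e^{-s}<2^{-s}$. Hence some fixed draw accepts every satisfiable formula of $s$ bits.

Building that draw into a circuit decides satisfiability with size $\nu^{O(1)}=s^{O(t)}$. For fixed $K$, the integer $t$ is constant, so $\mathrm{NP}\subseteq\mathrm{P/poly}$, a contradiction.

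For the final assertion, take $t=\lceil(\log s)^{1/\varepsilon}\rceil$ and run the same argument with $K=\lfloor2^{ct}/65\rfloor$. Then $(\log p)^{1-\varepsilon}=O\{(t\log s)^{1-\varepsilon}\}=o(t)$, so this $K$ exceeds the one in the statement for large $s$. The resulting circuits have quasi-polynomial size. □
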